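\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={440pt,600pt},centering]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\XX}{\mathcal{X}}

\begin{document}

\title[A Short Proof of $D$-optimality for Poisson Regression]
{A Short Proof of $D$-optimality for Poisson Regression with Synergetic Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Freise, Gra{\ss}hoff, R\"ottger and Schwabe on the
locally $D$-optimal design for Poisson regression with two covariates and a synergetic
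interaction. The reciprocal of the intensity is a power series with non-negative coefficients.
Bernoulli's inequality, applied term by term, then bounds the sensitivity on both the boundary
and the diagonal of the design region. The only numerical fact required is $e<3$, and
uniqueness of the optimal design is obtained along the way.
\end{abstract}

\maketitle

\section{Introduction}

When two agents are applied together and the response is a count, such as the number of
surviving organisms, a natural model is Poisson regression with an interaction term. The
variance of an observation then changes with the doses, and the choice of doses has to take
this into account.

For a single covariate, locally optimal designs go back to Ford, Torsney and Wu \cite{FTW}.
Russell et al.\ \cite{RWLE} solved the $D$-optimal design problem for any number of covariates
without interaction. For two interacting covariates Wang et al.\ \cite{WMSY} found four-point
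designs numerically. Freise, Gra{\ss}hoff, R\"ottger and Schwabe \cite{FGRS} proved that an
explicit four-point design is $D$-optimal whenever the main effects are negative and the
interaction is non-positive. We know of no other proof of their theorem.

Freise et al.\ use hyperbolic coordinates to reduce the inequality of the Kiefer--Wolfowitz
equivalence theorem to the boundary and the diagonal of the quadrant. On the boundary they
appeal to the one-dimensional result. Most of their work concerns the diagonal, where the
inequality depends on the strength of the interaction. There they insert a piecewise defined
function between the two sides and prove the resulting four inequalities separately, with the
help of derivatives and several numerical evaluations.

In this note we replace that analysis by one inequality for power series with non-negative
coefficients. It settles the boundary from one Taylor coefficient and the diagonal from three,
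for all strengths of synergy at once and without splitting the range of the variable. We keep
the idea of \cite{FGRS} to move along contours of constant intensity. Using the product of the
covariates as the variable on a contour, we need neither hyperbolic coordinates nor a separate
argument for vanishing interaction. No result of design theory is assumed.

Sections~\ref{s:model} and \ref{s:info} fix the model and the criterion.
Section~\ref{s:main} states three lemmas and derives the theorem from them, and
Section~\ref{s:disc} explains why the argument works. The lemmas are proved in the Appendix.

\section{Model Specification}\label{s:model}

An observation at the setting $\bx=(x_1,x_2)$ in $\XX=[0,\infty)^2$ has a Poisson distribution
with mean, or intensity,
\[
\lambda(\bx)=\exp(\ff(\bx)^\top\bbeta),\qquad
\ff(\bx)=(1,x_1,x_2,x_1x_2)^\top,\qquad
\bbeta=(\beta_0,\beta_1,\beta_2,\beta_{12})^\top .
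\]
Throughout, $\beta_1,\beta_2<0$ and $\beta_{12}\le0$. The interaction is called synergetic if
$\beta_{12}<0$. Its strength is measured by $\rho=-\beta_{12}/(\beta_1\beta_2)\ge0$.

\section{Information and Design}\label{s:info}

An approximate design $\xi$ puts weights $w_j>0$ with sum $1$ on finitely many distinct
settings $\by_j\in\XX$. It is locally $D$-optimal at $\bbeta$ if its information matrix
\[
\MM(\xi)=\sum_j w_j\lambda(\by_j)\ff(\by_j)\ff(\by_j)^\top
\]
has the largest determinant among all designs. For a candidate $\xi^*$ with non-singular
information matrix we use, as in \cite{FGRS}, the deduced sensitivity function
\[
d(\bx)=\tfrac14\,\ff(\bx)^\top\MM(\xi^*)^{-1}\ff(\bx)-1/\lambda(\bx).
\]
For any design $\xi$ the eigenvalues of $\MM(\xi^*)^{-1}\MM(\xi)$ are non-negative. Comparing
their geometric and arithmetic means gives
\begin{equation}\label{eq:KW}
\left(\frac{\det\MM(\xi)}{\det\MM(\xi^*)}\right)^{1/4}
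\le\frac14\operatorname{tr}\bigl(\MM(\xi^*)^{-1}\MM(\xi)\bigr)
=1+\sum_j w_j\lambda(\by_j)\,d(\by_j).
\end{equation}
Hence, if $d\le0$ on $\XX$, then $\xi^*$ is optimal, and every optimal design is supported on
zeros of $d$. This is the easy half of the equivalence theorem of Kiefer and Wolfowitz
\cite{KW}.

\section{Optimal Designs}\label{s:main}

Let $t$ be the positive root of $\rho t^2+t=2$, that is,
\begin{equation}\label{eq:t}
t=\frac{\sqrt{1+8\rho}-1}{2\rho}\quad\text{for }\rho>0,
\qquad t=2\quad\text{for }\rho=0 .
\end{equation}
This value was first derived in the thesis of K\"onner, see \cite[Lemma~4.2]{FGRS}. We only
use that $\rho t^2=2-t$ and $0<t\le2$.

\subsection{Standardized Case}

Let $\bbeta=(0,-1,-1,-\rho)^\top$. The candidate $\xi^*=\xi_t$ has weight $1/4$ at each of
\[
\bx_0=(0,0),\qquad \bx_1=(2,0),\qquad \bx_2=(0,2),\qquad \bx_3=(t,t),
\]
where $1/\lambda$ takes the values $1$, $e^2$, $e^2$ and $e^{t+2}$. As is customary for
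minimally supported designs (cf.\ Guest \cite{Guest}), we pass to the Lagrange basis
\[
\ell_1=\frac{x_1(t-x_2)}{2t},\qquad
\ell_2=\frac{x_2(t-x_1)}{2t},\qquad
\ell_3=\frac{x_1x_2}{t^2},\qquad
\ell_0=1-\ell_1-\ell_2-\ell_3 .
\]
Since $\ell_i(\bx_j)=\delta_{ij}$, we have $(\ell_0,\dots,\ell_3)^\top=\bA\ff$ with a
non-singular matrix $\bA$, and
$\bA\MM(\xi_t)\bA^\top=\frac14\operatorname{diag}(\lambda(\bx_0),\dots,\lambda(\bx_3))$.
Therefore
\begin{equation}\label{eq:d}
d(\bx)=\ell_0^2+e^2(\ell_1^2+\ell_2^2)+e^{t+2}\ell_3^2-\exp(x_1+x_2+\rho x_1x_2).
\end{equation}

The first lemma is a version of the reduction in \cite[Lemma~4.3]{FGRS}.

\begin{lemma}\label{l:contour}
If $x_1,x_2>0$ and $x_1\ne x_2$, then there are $c,r>0$ such that
$d(x_1,x_2)<\max\{d(c,0),\,d(r,r)\}$.
\end{lemma}

The second lemma is our main tool.

\begin{lemma}\label{l:series}
Let $G(q)=\sum_{n\ge0}c_nq^n$ converge for all $q$, with all $c_n\ge0$, and let
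$G'(1)=m\,G(1)$ for a positive integer $m$. Then for all $q\ge0$
\[
G(q)-G(1)\,q^m\ \ge\
(1-q)^2\sum_{n=0}^{m-1}c_nq^n\bigl(1+2q+\dots+(m-n)q^{m-n-1}\bigr).
\]
\end{lemma}

We apply it to $1/\lambda$, with $m=2$ on the axes and $m=4$ on the diagonal, and obtain the
following bounds.

\begin{lemma}\label{l:bounds}
For all $q\ge0$,
\[
d(2q,0)=d(0,2q)\le-2q(1-q)^2
\qquad\text{and}\qquad
d(tq,tq)\le-2tq(1-q)^2 .
\]
\end{lemma}

By Lemmas~\ref{l:contour} and \ref{l:bounds} we have $d\le0$ on $\XX$, and $d<0$ outside
$\{\bx_0,\dots,\bx_3\}$. By \eqref{eq:KW}, the design $\xi_t$ is optimal and every optimal
design is supported on these four settings. For weights $w_0,\dots,w_3$ on them, the
determinant is a positive constant times $w_0w_1w_2w_3$, which is maximal only for equal
weights. This proves \cite[Theorem~4.6]{FGRS}, together with uniqueness.

\begin{thm}\label{t:standard}
For every $\rho\ge0$ the design $\xi_t$ is the unique locally $D$-optimal design at
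$\bbeta=(0,-1,-1,-\rho)^\top$ on $[0,\infty)^2$.
\end{thm}

\subsection{General Case}

We rescale as in \cite{FTW,FGRS}. The map $\bx\mapsto\bu=(|\beta_1|x_1,|\beta_2|x_2)$ is a
bijection of $\XX$ with
\[
\lambda(\bx)=e^{\beta_0}\exp(-u_1-u_2-\rho u_1u_2),\qquad
\ff(\bu)=\operatorname{diag}(1,|\beta_1|,|\beta_2|,\beta_1\beta_2)\,\ff(\bx).
\]
So $\det\MM(\xi)$ equals the determinant for the image of $\xi$ in the standardized model, up
to a positive factor that does not depend on $\xi$. Theorem~\ref{t:standard} thus yields the
general result \cite[Theorem~4.7]{FGRS}, again with uniqueness.

\begin{thm}\label{t:general}
Let $\beta_0\in\mathbb{R}$, $\beta_1,\beta_2<0$ and $\beta_{12}\le0$, and let $t$ be given by
\eqref{eq:t} with $\rho=-\beta_{12}/(\beta_1\beta_2)$. The unique locally $D$-optimal design
at $\bbeta$ on $[0,\infty)^2$ has weight $1/4$ at each of
\[
(0,0),\qquad(2/|\beta_1|,\,0),\qquad(0,\,2/|\beta_2|),\qquad(t/|\beta_1|,\,t/|\beta_2|).
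\]
\end{thm}

\section{Discussion}\label{s:disc}

The hypothesis of Lemma~\ref{l:series} comes from the design problem itself. Move a non-zero
support point $\bx_i$ of $\xi_t$ to $q\bx_i$, and put $G(q)=1/\lambda(q\bx_i)$. The determinant
of the information matrix is then proportional to $q^m/G(q)$, with $m=2$ on the axes and $m=4$
on the diagonal. The condition $G'(1)=mG(1)$ says that this function is stationary at $q=1$.
The assumption $\rho\ge0$ makes the coefficients of $G$ non-negative, and the lemma then turns
the first-order condition into a bound along the whole ray.

Lemma~\ref{l:series} is a form of a classical fact on generating functions, and only its use
for the design problem is claimed as new. If a random variable $N$ has probability generating
function $G/G(1)$, then $\mathbb{E}N=m$, and for $|q|<1$
\[
\frac{\mathbb{E}\,q^N-q^m}{(1-q)^2}
=\sum_{k\ge1}\bigl(\mathbb{E}(k-N)_+-(k-m)_+\bigr)q^{k-1}.
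\]
The coefficients are non-negative by Jensen's inequality, and the lemma retains the first $m$
of them. See Feller \cite[Section~XI.1]{Feller} for generating functions of tail sums, and
Shaked and Shanthikumar \cite[Section~3.A]{SS} for the underlying convex order. The proof below
does not rely on this interpretation.

The extensions to three or more covariates in \cite[Section~5]{FGRS} are separate results and
are not treated here.

\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{l:contour}]
Put $c=x_1+x_2+\rho x_1x_2$, and let $r>0$ solve $2r+\rho r^2=c$. The given point, $(c,0)$ and
$(r,r)$ all lie on the contour $\lambda=e^{-c}$. Along this contour the sum $s=x_1+x_2$ is an
affine function of the product $z=x_1x_2$, namely $s=c-\rho z$. Hence $\ell_3=z/t^2$,
$\ell_1+\ell_2=s/2-z/t$ and $\ell_0$ are affine in $z$ as well. Since
$(\ell_1-\ell_2)^2=(x_1-x_2)^2/4=s^2/4-z$, formula \eqref{eq:d} becomes
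\[
d=\ell_0^2+\frac{e^2}{2}\Bigl((\ell_1+\ell_2)^2+\frac{s^2}{4}-z\Bigr)
+\frac{e^{t+2}}{t^4}\,z^2-e^c ,
\]
which is a strictly convex quadratic in $z$. Its values at $z=0$ and $z=r^2$ are $d(c,0)$ and
$d(r,r)$. At the given point $0<2\sqrt z<x_1+x_2$, so $2\sqrt z+\rho z<c$ and therefore
$0<z<r^2$. Strict convexity gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:series}]
Put $b_n=q^n-q^m-(n-m)q^m(q-1)$. Since $\sum_n(n-m)c_n=G'(1)-mG(1)=0$, we have
\[
G(q)-G(1)\,q^m=\sum_{n\ge0}c_nb_n .
\]
For $n\ge m$, Bernoulli's inequality $q^{n-m}\ge1+(n-m)(q-1)$ shows that $b_n\ge0$, so these
terms may be dropped. For $n<m$ and $j=m-n$,
\[
b_n=q^n\bigl(1-(j+1)q^j+jq^{j+1}\bigr)
=q^n(1-q)^2\bigl(1+2q+\dots+jq^{j-1}\bigr). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:bounds}]
All terms on the right-hand side in Lemma~\ref{l:series} are non-negative, so any of them may
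be omitted.

At $(2q,0)$ we have $(\ell_0,\dots,\ell_3)=(1-q,q,0,0)$. By \eqref{eq:d} and symmetry,
\[
d(2q,0)=d(0,2q)=(1-q)^2-\bigl(e^{2q}-e^2q^2\bigr).
\]
For $G(q)=e^{2q}$ and $m=2$, the summand $n=0$ in Lemma~\ref{l:series} gives
$e^{2q}-e^2q^2\ge(1-q)^2(1+2q)$. This proves the first bound.

At $(tq,tq)$ we have $\ell_1=\ell_2=tq(1-q)/2$, $\ell_3=q^2$ and $\ell_0=(1-q)(1+(1-t)q)$. As
$\rho t^2=2-t$, the reciprocal intensity is $G(q)=\exp(2tq+(2-t)q^2)$, and \eqref{eq:d} reads
\begin{equation}\label{eq:diag}
d(tq,tq)=(1-q)^2\Bigl[\bigl(1+(1-t)q\bigr)^2+2(et/2)^2q^2\Bigr]-\bigl(G(q)-G(1)\,q^4\bigr).
\end{equation}
Here $G'(1)=4G(1)$. Since $0<t\le2$, the Taylor coefficients of $G$ are non-negative, with
$c_0=1$, $c_1=2t$ and $c_2=2t^2+2-t\ge2t^2$. We apply Lemma~\ref{l:series} with $m=4$ and keep
only the terms of degree at most two in the sum:
\begin{equation}\label{eq:lower}
\begin{aligned}
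G(q)-G(1)\,q^4
&\ge(1-q)^2\Bigl[(1+2q+3q^2)+2tq(1+2q)+2t^2q^2\Bigr]\\
&=(1-q)^2\Bigl[(1+q)^2+2(1+t)^2q^2+2tq\Bigr].
\end{aligned}
\end{equation}
Now $|1-t|\le1$ and $et/2<3t/2\le1+t$. So the two terms in the square bracket of
\eqref{eq:diag} are at most $(1+q)^2$ and $2(1+t)^2q^2$, respectively. Inserting
\eqref{eq:lower} into \eqref{eq:diag} leaves $d(tq,tq)\le-2tq(1-q)^2$.
\end{proof}

\end{document}
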